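\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Vigilance Classes and Forced Hierarchies in Selfish and Cooperative Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Animals that watch for predators together must divide the effort. Pilgrim et al.\ showed that convex vigilance costs lead to equal effort (many-eyes) and concave costs to concentrated effort (sentinels), in selfish and cooperative groups alike. We ask how much of this survives for an arbitrary smooth increasing cost, keeping their model of $N$ identical individuals who share a strictly concave benefit of summed vigilance. For every such cost, a selfish group has an equilibrium, with no linearly unstable direction, that consists of two classes up to a total surplus of one individual's maximum vigilance. No smaller constant works for all $N$. Measured against $m\ge2$ classes, the surplus of the same equilibrium is at most $2^{2-m}$ in these units. Decay faster than exponential is impossible: for every $2\le m<N$ we construct a cost whose only pure Nash equilibrium, up to relabelling, has $m+1$ levels at least $6^{-m}$ apart. In particular, identical individuals can all be forced to behave differently. For groups that jointly maximise average fitness, the surplus can instead reach $(N/m-1)/2$. In the limit of large groups, with costs allowed to depend on group size, the vigilance distributions that can be forced on selfish groups are exactly those with at most two values, while every distribution can be forced on jointly optimising groups.
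\end{abstract}

\subsubsection*{Keywords}
collective vigilance $|$ many-eyes $|$ sentinels $|$ division of labour $|$ symmetry breaking $|$ aggregative games

\section{Introduction}

A predator seen by one member of a group is often a predator avoided by all of them. The work of looking out is shared in two familiar ways. In many species every forager scans occasionally \cite{pulliam73,pulliam82}. In others, such as meerkats, a few sentinels keep a close watch while the rest feed \cite{clutton99,bednekoff15}. Both patterns have been explained by game-theoretic models \cite{pulliam82,mcnamara92,bednekoff97}.

Pilgrim et al.\ \cite{pilgrim25} derived the two patterns from a single model. If the cost of vigilance is convex, everyone adopts the same level. If it is concave, everyone is at zero or at the maximum, with at most one exception. The conclusion is the same for selfish and for cooperative groups. However, a habitat with open ground, low mounds and tall trees may have a cost curve that bends several times. Pilgrim et al.\ examine an S-shaped curve by simulation, but their general analysis assumes that the curvature has one sign. This leaves open whether the small number of roles is a property of collective vigilance or only of the two cost shapes.

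Economic theory supplies part of the answer. The selfish game has best responses that decrease with the summed effort of the others, and Novshek \cite{novshek85} and Kukushkin \cite{kukushkin94} proved that such games have pure equilibria without any convexity. Identical players can be left with only asymmetric equilibria \cite{amir10,fey12}. The closest work of this kind is that of Amir, Garcia and Knauff \cite{amir10} on two players, and Hefti \cite{hefti17} studies when asymmetric equilibria arise with more players. Convexification gives approximate equilibria of large non-convex games \cite{liu20}. In integer programming, a sum can be approximated using few distinct summands with an exponentially small error \cite{kuhlmann24}, but such an approximation changes the total and so need not preserve best responses. We know of no earlier bounds on how far the exact equilibria of these games can be forced from a few classes.

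Here we give upper and lower bounds on this distance for arbitrary smooth increasing costs. A selfish group always has a stable (possibly neutrally stable) equilibrium made of two classes, up to one sentinel's worth of vigilance, and the bound halves with each further class allowed. The proof adapts the method of Novshek and Kukushkin, in which a candidate total is lowered until it is met. What we add is a way to keep identical individuals together, to charge for each separation, and to retain stability. We then construct habitats showing that no fixed number of classes is exact and that the error cannot fall faster than exponentially. Finally, we show that the cooperative optimum obeys no bound independent of group size. The agreement between selfish and cooperative groups therefore does not extend to general costs.

\section{A Model of Collective Vigilance with General Costs}

We use the model of \cite{pilgrim25}. Each of $N\ge2$ individuals chooses a vigilance $v_i\in[0,1]$, measured in units of the maximum individual vigilance. The vector $\mathbf v$ is a \emph{profile}, and its distinct entries are its \emph{levels}. Individual $i$ has fitness
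\begin{equation}
f_i=b(S)-c(v_i),\qquad S=\sum_j v_j .
\end{equation}

\subsection{Benefits and Costs}

Throughout, a \emph{benefit function} is a twice continuously differentiable function $b$ on $[0,\infty)$ with $b'>0$ and $b''<0$. An example is the scanning benefit $b(S)=r(1-e^{-S})$. A \emph{cost function} is a twice continuously differentiable function $c$ on $[0,1]$ with $c(0)=0$ and $c'>0$. We place no condition on the sign of $c''$.

\subsection{Defining Stability}

A \emph{Nash equilibrium} is a profile at which no individual can gain by a change of any size in its own vigilance. We consider only pure strategies.

As in \cite{pilgrim25}, stability refers to individuals adjusting along their own fitness gradients. For the \emph{interior} individuals, those with $0<v_i<1$, the Jacobian of these dynamics is
\begin{equation}
J=b''(S)\,\mathbf 1\mathbf 1^{T}-\operatorname{diag}\big(c''(v_i)\big).
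\end{equation}
A \emph{stable equilibrium} is a Nash equilibrium at which $J$ has no positive eigenvalue. Zero eigenvalues are allowed, so the definition includes the neutrally stable equilibria that arise with linear costs.

A \emph{cooperative optimum} is a global maximiser of the average fitness $\bar f=b(S)-\frac1N\sum_i c(v_i)$.

\subsection{Classes and Surplus}

Divide the group into classes, and call the lowest vigilance in a class its floor. The \emph{surplus} of $\mathbf v$ over $m$ classes is the total vigilance above these floors, for the best division $\Pi$ into at most $m$ classes:
\begin{equation}
e_m(\mathbf v)=\min_{|\Pi|\le m}\ \sum_{C\in\Pi}\ \sum_{i\in C}\Big(v_i-\min_{j\in C}v_j\Big).
\end{equation}
Thus $e_m=0$ exactly when there are at most $m$ levels. A many-eyes profile has $e_1=0$. A sentinel profile, with its one possible intermediate individual, has $e_2<1$ and $e_3=0$. The surplus is a sum over the whole group, and for a general profile it can be of order $N/m$.

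\section{Results}

All proofs are in the Supplementary Information (SI).

\subsection{Selfish Groups}

Imagine announcing a very high collective vigilance and letting everyone adopt a level that would be a best response if the announcement were true. The real total falls short, and we call the shortfall the slack. As the announcement is lowered, individuals become more vigilant and the slack shrinks.

From time to time a class becomes willing to jump to a higher level, such as a new perch. If the slack is large enough for all its members to jump, the class stays together. If it is too small for any to jump, the class also stays together. Otherwise we move as many as the slack allows. At least one jump has then been spent and at most one jump's worth remains, so every division of a class at least halves the slack.

\begin{theorem}\label{thm:upper}
For every group size, benefit function and cost function, there is a stable equilibrium $\mathbf v$ such that
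\[
e_m(\mathbf v)\le 2^{2-m}\qquad\text{for all } m\ge2 .
\]
\end{theorem}

The case $m=2$ is the form that the many-eyes/sentinel dichotomy takes for general costs. There are at most two floors, which need not be at $0$ and $1$. The whole group exceeds them by no more than the vigilance of one full sentinel.

Could the surplus always be assigned to a single exceptional individual, as it can for concave costs? Consider four animals and the levels $0,1,10,13$, in units of $1/13$. Suppose that the habitat favours these levels, and pushes individuals up when the total is too far below $24$ and down when it is too far above. With three animals on the upper pair of levels the total is at least $30$, and with one it is at most $16$. Suitable thresholds therefore force exactly two animals onto the upper pair. The same reasoning at a finer scale separates the upper pair, and then the lower pair. All four animals end up with different roles.

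More formally, take a profile with levels $a_0<\dots<a_m$, where $m\ge1$, whose gaps $\Delta_j=a_j-a_{j-1}$ all have different lengths. Cutting at every gap of length at least $\Delta_j$ divides the individuals into clusters. The width of a cluster is its highest level minus its lowest. We call the profile \emph{hierarchical} if
\begin{equation}\label{eq:hier}
\Delta_j>W_j:=\sum_{\text{clusters }C}|C|\cdot\operatorname{width}(C)\qquad\text{for every } j .
\end{equation}
In words, one individual crossing a gap outweighs any rearrangement across the shorter gaps. Every profile with exactly two levels is hierarchical, and so is the example above.

\begin{theorem}\label{thm:lower}
Fix any benefit function.
\begin{enumerate}
\item[(a)] Every hierarchical profile is, up to relabelling of individuals, the only Nash equilibrium for some cost function. This equilibrium is stable.
\item[(b)] For $2\le m<N$ there is a hierarchical profile with $m+1$ levels, any two of which differ by at least $6^{-m}$. For the corresponding cost, every Nash equilibrium has $e_m\ge6^{-m}$.
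\item[(c)] For $N\ge3$ there is a concave cost function for which every stable equilibrium has $e_2\ge1-1/(N-1)$.
\end{enumerate}
\end{theorem}

The two theorems together give the following limits, for any benefit function.

\begin{itemize}
\item \emph{Two classes.} The constant in $e_2\le1$ is the best that holds for all group sizes.
\item \emph{More classes.} For $2\le m<N$, the largest surplus that a habitat can force satisfies
\begin{equation}\label{eq:both}
6^{-m}\ \le\ \sup_{c}\ \inf_{\mathbf v\text{ stable}} e_m(\mathbf v)\ \le\ 2^{2-m}.
\end{equation}
Taking $m=N-1$ in part (b) forces all $N$ individuals onto different levels.
\item \emph{Observable roles.} Suppose that levels can be told apart only when they differ by at least $\delta\in(0,1)$. Some stable equilibrium always has at most $\log_2(1/\delta)+3$ mutually distinguishable levels, because $e_m<\delta$ allows at most $m$ of them. Some cost forces at least $\min\{N,\log_6(1/\delta)\}$ of them.
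\end{itemize}

\subsection{Cooperative Groups}

A selfish group may come to rest at a simple profile that is only good against unilateral changes. A group that optimises jointly must find the best profile of all. If many levels are equally economical but only one combination of them gives the ideal total, it must use that combination.

\begin{theorem}\label{thm:coop}
Fix any benefit function. Every profile in $(0,1)^N$ whose entries are linearly independent over the rationals is, up to relabelling, the only cooperative optimum for some polynomial cost function. In particular, there is a cost function for which every cooperative optimum has $e_m\ge\frac12(N/m-1)$ for all $m$.
\end{theorem}

Almost every profile meets the independence condition. Also, every profile has $e_m\le N/m$, by dividing $[0,1]$ into $m$ equal parts. So for $N\gg m$ the cooperative optimum can be as far from $m$ classes as any profile, up to a factor of about two. In the very same habitat, Theorem~\ref{thm:upper} gives the selfish group a stable equilibrium with $e_2\le1$.

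\subsection{Large Groups}

The contrast becomes exact as the group grows. Fix a benefit function. Say that a probability distribution $\mu$ on $[0,1]$ can be \emph{forced} on selfish groups if there are cost functions $c_N$ with the following property: whichever stable equilibrium is chosen for each $N$, the distribution of vigilance within the group converges weakly to $\mu$. For cooperative groups, use cooperative optima in place of stable equilibria.

\begin{corollary}\label{cor:large}
A distribution can be forced on selfish groups if and only if it is supported on at most two points. Every distribution can be forced on cooperative groups.
\end{corollary}

\subsection{Extensions}

Group members may differ by species, condition or position. Suppose there are $K$ types, each with its own benefit and cost function, and define stability by the Jacobian of the corresponding gradient dynamics. One class beyond the $K$ types then accounts for all but one sentinel's worth of vigilance.

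\begin{proposition}\label{prop:types}
With $K$ types there is a stable equilibrium with $e_{K+t}\le2^{1-t}$ for all $t\ge1$.
\end{proposition}

Individuals may also value the fitness of others. For $\rho\in[0,1]$, maximising $f_i+\rho\sum_{j\ne i}f_j$ over $v_i$ gives the same best responses as the selfish game with benefit $(1+\rho(N-1))b$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore apply. This includes cooperative individuals who adjust one at a time, as in the simulations of \cite{pilgrim25}. The contrast in Corollary~\ref{cor:large} comes from the ability to change many roles together.

Finally, the forced hierarchies do not depend on exact ties. A limit of Nash equilibria of uniformly converging fitness functions is a Nash equilibrium of the limit. Hence, after a sufficiently small uniform perturbation of the fitness functions in Theorem~\ref{thm:lower}(a), every Nash equilibrium is close to a relabelling of the prescribed profile.

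\section{Discussion}

Pilgrim et al.\ \cite{pilgrim25} link the curvature of vigilance costs to one or two roles within a group. We find that a version of this conclusion needs no assumption on curvature. When individuals adjust on their own, a stable arrangement with two classes is always available, up to the vigilance of a single sentinel. Further roles can be unavoidable, even as many as there are individuals. However, if a habitat forces many roles, some of them must be exponentially close together.

This suggests how a graded pattern of vigilance might be read. Within the model, a broad spread of levels among many identical selfish individuals is never the only stable option. If such a spread recurs reliably, the shape of the cost curve is not a complete explanation. One should also look for individual differences, joint decisions, or a process that favours one equilibrium over others.

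The results have limits. Theorem~\ref{thm:upper} asserts that a simple equilibrium exists, and does not say that a group will reach it. It cannot be extended to every stable equilibrium (see SI). Stability is judged by linearisation, with neutral directions allowed. The costs that force many roles bend many times and are tailored to the group size, so they mark the boundary of the theory and are not proposed as typical habitats. Lastly, Equation~\ref{eq:both} shows that the worst-case surplus decays exponentially, but we have not closed the gap between the bases $2$ and $6$.

\section{Materials and Methods}

No result relies on numerical computation. The selfish examples use costs of the form
\begin{equation}\label{eq:cost}
c(v)=\int_0^v b'\big(S^*+\phi(u)\big)\,du ,
\end{equation}
where $S^*$ is the intended collective vigilance and $\phi\ge-S^*$ is smooth. This is a cost function, concave where $\phi$ increases and convex where $\phi$ decreases. Write $D=S-S^*$. Since $b'$ is strictly decreasing, $\partial f_i/\partial v_i$ has the sign of $\phi(v_i)-D$. Every Nash equilibrium therefore satisfies
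\begin{equation}\label{eq:sign}
v_i>0\ \Rightarrow\ \phi(v_i)\ge D,\qquad v_i<1\ \Rightarrow\ \phi(v_i)\le D .
\end{equation}

For a cooperative target $\mathbf x$ with total $S^*$ we use
\begin{equation}\label{eq:poly}
c(v)=Nb'(S^*)\,v+\eta\,\big(g(v)-g(0)\big),\qquad g(v)=\prod_{i=1}^N(v-x_i)^2 ,
\end{equation}
with $\eta>0$ small enough that $c'>0$ on $[0,1]$.

\section{Supplementary Information - Proofs for Selfish Groups}

\subsection{Best Responses}

For $T\ge0$, let $B(T)$ be the set of maximisers of $v\mapsto b(T+v)-c(v)$ on $[0,1]$. These sets are non-empty and $B$ has a closed graph. Best responses are monotone:
\begin{equation}\label{eq:mono}
T<T',\quad v\in B(T),\quad v'\in B(T')\quad\Longrightarrow\quad v\ge v' .
\end{equation}
Indeed, adding the two optimality inequalities gives $b(T+v)+b(T'+v')\ge b(T+v')+b(T'+v)$, which contradicts strict concavity if $v<v'$.

Put $\Psi(T)=T+\max B(T)$. This function is upper semicontinuous, so it attains its maximum on compact sets.

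\begin{lemma}\label{lem:passage}
Suppose $T_0<T_1$ and $\Psi(T_0)<U\le\Psi(T_1)$. There is a least $T^*\in[T_0,T_1]$ with $\Psi(T^*)\ge U$, and it satisfies $\Psi(T^*)=U$.
\end{lemma}

\begin{proof}
The least point exists by upper semicontinuity, and $T^*>T_0$. For $T_0\le T<T^*$, monotonicity gives $T+\max B(T^*)\le\Psi(T)<U$. Let $T\uparrow T^*$.
\end{proof}

If $v\in B(T)$ is interior, then $c'(v)=b'(T+v)$. The function $h=(b')^{-1}\circ c'$ is then defined and continuously differentiable near $v$, with
\begin{equation}\label{eq:h}
h(v)=T+v,\qquad c''(v)=b''(T+v)\,h'(v).
\end{equation}
Consequently, a Nash equilibrium whose set of interior individuals is $I$ is stable if and only if
\begin{equation}\label{eq:stab}
\sum_{i\in I}h'(v_i)\,z_i^2\le\Big(\sum_{i\in I}z_i\Big)^2\qquad\text{for all } z\in\mathbb R^I .
\end{equation}

\subsection{Frames}

We now formalise the announced total. For a profile $\mathbf p$ and a number $U$, write $P_i=\sum_{j\ne i}p_j$ and define the \emph{slack} $\sigma=U-\sum_jp_j$. The \emph{window} of individual $i$ is the open interval $(P_i,U-p_i)=(P_i,P_i+\sigma)$. The pair $(\mathbf p,U)$ is a \emph{frame} if $\sigma>0$ and, for every $i$,
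\begin{enumerate}
\item[(F1)] $p_i\in B(U-p_i)$;
\item[(F2)] $\Psi\le U$ throughout the window of $i$.
\end{enumerate}
A frame $(\mathbf p',U')$ \emph{refines} $(\mathbf p,U)$ if $\mathbf p'\ge\mathbf p$ entrywise and $U'\le U$. Its windows are then contained in the old ones. A frame \emph{respects} a partition $\Pi$ of the group if $\mathbf p$ is constant on each class.

\begin{lemma}\label{lem:convex}
In a frame, every interior $p_i$ has $h'(p_i)\le0$, and hence $c''(p_i)\ge0$.
\end{lemma}

\begin{proof}
Let $T\uparrow U-p_i$ and put $w=\max B(T)$. By (F1), monotonicity and (F2), we have $p_i\le w\le U-T$. So $w\to p_i$, and $w$ is eventually interior. Then $h(w)=T+w\le U=h(p_i)$. Moreover $w\ne p_i$, since otherwise $h(p_i)=T+p_i<U$. Taking difference quotients gives $h'(p_i)\le0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(\mathbf p,U)$ be a frame with slack $\sigma$ that respects $\Pi$. At least one of the following holds.
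\begin{enumerate}
\item[(i)] There is a stable equilibrium $\mathbf v\ge\mathbf p$ with $\sum_iv_i\le U$ and at most $|\Pi|+1$ levels.
\item[(ii)] There is a refinement with slack at most $\min\{1,\sigma/2\}$ that respects a partition obtained by splitting one class of $\Pi$ in two.
\end{enumerate}
\end{lemma}

\begin{proof}
The refinements that respect $\Pi$ form a non-empty bounded set. Choose a convergent sequence of them whose slacks tend to the infimum. Condition (F1) passes to the limit because $B$ has a closed graph. So does (F2), because each point of a limiting window lies in the corresponding window of all late terms.

If the limiting slack is zero, (F1) says that the limiting profile is a Nash equilibrium. By Lemma~\ref{lem:convex} and continuity, $c''\ge0$ at its interior entries. It is therefore stable, and (i) holds.

Otherwise the limit is a frame, and it suffices to prove the lemma for that frame. We may thus assume that \emph{no refinement of $(\mathbf p,U)$ respecting $\Pi$ has smaller slack}.

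\medskip\noindent
\emph{Case 1: $\Psi(T)=U$ for some $T$ in the window of some individual $i$.}

Put $w=U-T$ and $\Delta=w-p_i$. Then $w\in B(U-w)$, $0<\Delta<\sigma$ and $\Delta\le1$. Let $C$ be the class of $i$, and set
\[
k=\min\{|C|,\ \lceil\sigma/\Delta\rceil-1\}\ge1 .
\]
Raise $k$ members of $C$ to $w$, keeping $U$ fixed. The new slack $\sigma'=\sigma-k\Delta$ is positive. Condition (F1) still holds, and (F2) holds because the windows shrink. Minimality excludes $k=|C|$. So $C$ is split in two and $k=\lceil\sigma/\Delta\rceil-1$, which gives $\sigma'\le\Delta$. Since also $\sigma'\le\sigma-\Delta$, we obtain (ii).

\medskip\noindent
\emph{Case 2: $\Psi<U$ throughout every window.}

We try to lower the announcement to $U'=U-\varepsilon$. For small $\varepsilon>0$ and every $j$,
\[
\Psi(P_j+\sigma/2)<U'<U\le\Psi(P_j+\sigma).
\]
Let $T_j$ be the first point of $[P_j+\sigma/2,P_j+\sigma]$ with $\Psi(T_j)\ge U'$, and put $p_j'=\max B(T_j)$. Lemma~\ref{lem:passage} gives $T_j+p'_j=U'$, and monotonicity gives $p_j'\ge p_j$. The profile $\mathbf p'$ is constant on the classes of $\Pi$.

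On any compact subset of a window, the maximum of $\Psi$ is below $U$. Hence $T_j\to P_j+\sigma$ and $p'_j\to p_j$ as $\varepsilon\to0$. For small $\varepsilon$, the pair $(\mathbf p',U')$ therefore satisfies (F1) and has positive slack smaller than $\sigma$. By minimality it must violate (F2).

Along a sequence $\varepsilon\to0$ we thus have a fixed individual $i$ and points $T=T(\varepsilon)$ with
\[
P_i\le P_i'<T<T_i,\qquad U'<\Psi(T)<U .
\]
The choice of $T_i$ forces $T<P_i+\sigma/2$, and the same compactness argument then gives $T\to P_i$. It follows that
\[
w':=\max B(T)=\Psi(T)-T\ \longrightarrow\ w:=p_i+\sigma ,
\]
so $w\in B(P_i)$. Let $\mathbf v$ be $\mathbf p$ with its $i$th entry replaced by $w$. Its total is $U$. Individual $i$ is playing a best response, and so is everyone else by (F1). Thus $\mathbf v$ is a Nash equilibrium with at most $|\Pi|+1$ levels.

It remains to check \eqref{eq:stab}. Let $I'$ be the set of interior individuals other than $i$. By Lemma~\ref{lem:convex}, $\kappa_j:=-h'(p_j)\ge0$ for $j\in I'$. If $w=1$, or if $w<1$ and $h'(w)\le0$, then \eqref{eq:stab} is immediate.

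Suppose instead that $w<1$ and $h'(w)>0$. Put $\varepsilon'=U-\Psi(T)\in(0,\varepsilon)$. For small $\varepsilon$, Equation~\ref{eq:h} gives $h(w)-h(w')=\varepsilon'$, and $h(p_j)-h(p'_j)=\varepsilon$ for $j\in I'$. Also
\[
w-w'=\varepsilon'+(T-P_i)\ge\varepsilon'+\sum_{j\in I'}(p'_j-p_j).
\]
Dividing by $\varepsilon'$ and using $\varepsilon'<\varepsilon$,
\[
\frac{w-w'}{h(w)-h(w')}\ \ge\ 1+\sum_{j\in I'}\frac{p'_j-p_j}{h(p_j)-h(p'_j)} .
\]
The left side tends to the finite number $1/h'(w)$, and all terms on the right are positive. So every $\kappa_j$ is positive, and $1/h'(w)\ge1+\sum_{j\in I'}1/\kappa_j$. Writing $Z=z_i+\sum_{j\in I'}z_j$, the Cauchy--Schwarz inequality gives
\[
z_i^2=\Big(Z-\sum_{j\in I'}z_j\Big)^2
\le\Big(1+\sum_{j\in I'}\frac1{\kappa_j}\Big)\Big(Z^2+\sum_{j\in I'}\kappa_jz_j^2\Big)
\le\frac{1}{h'(w)}\Big(Z^2+\sum_{j\in I'}\kappa_jz_j^2\Big).
\]
This is \eqref{eq:stab}, so (i) holds.
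\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $U=N+1$, so that $\Psi(0)\le1<U\le\Psi(U)$. Let $T^*$ be given by Lemma~\ref{lem:passage} on $[0,U]$, and give every individual the level $U-T^*\in B(T^*)$. The slack is at least $1$, and $\Psi<U$ on $[0,T^*)$. This is a frame respecting the partition with one class.

Apply Lemma~\ref{lem:step} repeatedly. Alternative (ii) can occur at most $N-1$ times. Suppose it occurs $s$ times before alternative (i) yields a stable equilibrium $\mathbf v$.

For $1\le t\le s$, the frame $(\mathbf p^{(t)},U^{(t)})$ obtained after $t$ splits respects a partition into $t+1$ classes and has slack at most $2^{1-t}$. Since $\mathbf v\ge\mathbf p^{(t)}$ and $\sum_iv_i\le U^{(t)}$,
\[
e_{t+1}(\mathbf v)\le\sum_i\big(v_i-p^{(t)}_i\big)\le2^{1-t}.
\]
For $m\ge s+2$ we have $e_m(\mathbf v)=0$, because $\mathbf v$ has at most $s+2$ levels.
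\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:types}]
Give individual $i$ the functions $B_i$, $\Psi_i$ and $h_i$ of its type. At a Nash equilibrium the Jacobian is $J=AH$, where $A=\operatorname{diag}(-b_i''(S))$ and $H=\operatorname{diag}(h_i'(v_i))-\mathbf 1\mathbf 1^T$. It is similar to $A^{1/2}HA^{1/2}$, so stability is still equivalent to \eqref{eq:stab}, with $h_i$ in place of $h$. The proofs of the three lemmas now apply to any partition whose classes each contain a single type. Build the initial frame type by type with the common value $U=N+1$, starting from the partition into types. After $t$ splits there are $K+t$ classes, and the proof ends as before.
\end{proof}

\subsection{Forcing a Hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\mathbf x$ be hierarchical, with levels $a_0<\dots<a_m$ and total $S^*$.

\medskip\noindent
\emph{The cost.} Consider the clusters that define $W_j$. Let $W_j^-$ be the sum, over all individuals, of the distance to the bottom of their cluster. Let $W_j^+$ be the corresponding sum of distances to the top, so that $W_j=W_j^-+W_j^+$. Set
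\[
\theta_j=\tfrac12(\Delta_j-W_j)>0,\qquad u_j=W_j^++\theta_j,\qquad \ell_j=W_j^-+\theta_j .
\]
Then $u_j+\ell_j=\Delta_j$. If $\Delta_k<\Delta_j$, gap $k$ lies inside a cluster, so $W_j^\pm\ge\Delta_k$. Hence
\begin{equation}\label{eq:nested}
\Delta_k\le\Delta_j\quad\Longrightarrow\quad u_k\le u_j\ \text{ and }\ \ell_k\le\ell_j .
\end{equation}
Fix $\omega>0$ with $N\omega<\min_j\theta_j$. The intervals $[a_j-\omega,a_j+\omega]$ are then disjoint. Choose a smooth $\phi:\mathbb R\to[-S^*,\infty)$ with the following properties.
\begin{enumerate}
\item[(P1)] For $1\le j\le m$: $-\ell_j\le\phi\le u_j$ on $[a_{j-1},a_j]$, and $\phi'>1$ on $[a_{j-1}+\omega,a_j-\omega]$.
\item[(P2)] For $0\le j\le m$: $\phi>0$ on $[a_j-\omega,a_j)$, $\phi<0$ on $(a_j,a_j+\omega]$, and $\phi'(a_j)<0$.
\item[(P3)] $\phi=N$ below $a_0-\omega$, and $\phi=-S^*$ above $a_m+\omega$.
\end{enumerate}
To obtain one, let $\phi$ rise linearly from $-\ell_j+\omega/2<0$ to $u_j-\omega/2>0$ on $[a_{j-1}+\omega,a_j-\omega]$. Its slope there is $(\Delta_j-\omega)/(\Delta_j-2\omega)>1$. Join these pieces and the two constant pieces smoothly, within the stated bounds, crossing zero once at each $a_j$. The bound $\phi\ge-S^*$ is compatible with this because $\ell_j\le\Delta_j\le S^*$.

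Define $c$ by Equation~\ref{eq:cost}. Let $\mathbf v$ be any Nash equilibrium, and put $D=S-S^*$.

\medskip\noindent
\emph{Step 1: every $v_i$ is within $\omega$ of some $a_j$.} If $v_i<a_0-\omega$, then $\phi(v_i)=N>D$. If $v_i>a_m+\omega$, then $\phi(v_i)=-S^*<D$. Both contradict \eqref{eq:sign}. If $a_{j-1}+\omega<v_i<a_j-\omega$, then \eqref{eq:sign} gives $\phi(v_i)=D$. By (P1), $\phi(v_i+t)>D+t$ for all small $t>0$, so individual $i$ gains by raising its vigilance.

\medskip\noindent
\emph{Step 2: each level has the intended number of individuals.} Round each $v_i$ to the nearest $a_j$, and call the result $\hat v_i$. Let $y_j$ and $y_j^*$ count the entries of $\hat{\mathbf v}$ and $\mathbf x$, respectively, that are at least $a_j$. Thus $y_0=y_0^*=N$, and we put $y_{m+1}=y^*_{m+1}=0$. Then
\begin{equation}\label{eq:D}
\Big|D-\sum_{k=1}^m\Delta_k(y_k-y_k^*)\Big|\le N\omega .
\end{equation}
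Suppose the counts differ, and let $j$ index the longest gap with $y_j\ne y_j^*$. Call $k$ a \emph{cut} if $k\in\{0,m+1\}$ or $\Delta_k\ge\Delta_j$. The counts agree at every cut except $j$.

First suppose $y_j>y_j^*$. For a shorter gap $k$, let $R$ be the next cut above $k$. Then $y_k\ge y_R\ge y_R^*$, so $y_k^*-y_k\le y_k^*-y_R^*$. The right side counts the individuals of $\mathbf x$ above gap $k$ within its cluster. Multiplying these counts by $\Delta_k$ and summing over the shorter gaps gives $W_j^-$. Therefore \eqref{eq:D} yields
\[
D\ge\Delta_j-W_j^--N\omega=u_j+\theta_j-N\omega>u_j .
\]
Now let $R$ be the next cut above $j$. Since $y_R=y_R^*\le y_j^*<y_j$, some individual has $\hat v_i=a_k$ with $j\le k<R$, and so $\Delta_k\le\Delta_j$. This individual has $v_i>0$. By (P1), (P2) and \eqref{eq:nested}, it also has $\phi(v_i)\le u_k\le u_j<D$. This contradicts \eqref{eq:sign}.

Next suppose $y_j<y_j^*$. For a shorter gap $k$ whose next cut below is $L$, we have $y_k-y_k^*\le y_L^*-y_k^*$. Summing as before gives
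\[
D\le-\Delta_j+W_j^++N\omega<-\ell_j .
\]
If $L$ is the next cut below $j$, then $y_L=y_L^*\ge y_j^*>y_j$. So some individual has $\hat v_i=a_{k-1}$ with $L<k\le j$. It has $v_i<1$ and $\phi(v_i)\ge-\ell_k\ge-\ell_j>D$, again contradicting \eqref{eq:sign}. Hence $\hat{\mathbf v}$ is a relabelling of $\mathbf x$.

\medskip\noindent
\emph{Step 3: the rounding is exact.} We now have $D=\sum_i(v_i-\hat v_i)$. By (P2) and \eqref{eq:sign}, a positive term in this sum implies $D<0$, and a negative term implies $D>0$. A non-zero term would therefore require a term of the opposite sign, giving both $D<0$ and $D>0$. So $\mathbf v=\hat{\mathbf v}$.

\medskip
A Nash equilibrium exists by Theorem~\ref{thm:upper}. By symmetry, the Nash equilibria are exactly the relabellings of $\mathbf x$. Finally, $c''(a_j)=b''(S^*)\phi'(a_j)>0$, so all eigenvalues of their Jacobians are negative.
\end{proof}

\subsection{The Lower Bounds}

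\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Place $N-m$ individuals at $a_0=0$ and one at each of $a_1,\dots,a_m$. We choose the gaps so that the $m$ watchers form pairs, then pairs of pairs, and so on. Condition \eqref{eq:hier} is unchanged by rescaling, so we normalise at the end.

Let $\nu(n)$ be the exponent of $2$ in $n$. Put $M_1=m$, and $M_j=2^{\nu(j-1)+1}$ for $2\le j\le m$. List the gaps $2,\dots,m$ in order of non-decreasing $M_j$, followed by gap $1$. Set
\[
\Delta_j=M_jQ_j,\qquad Q_j=\prod_{k\text{ listed before }j}(1+M_k).
\]
By induction, the gaps listed before $j$ have total length $Q_j-1$. So the lengths strictly increase along the list.

Cut at gap $j$ and at all later gaps. If $j\ge2$, this cuts every gap $k$ for which $M_j$ divides $k-1$, including gap $1$. Every cluster of positive width then has at most $M_j$ members. The same is true for $j=1$. Hence $W_j\le M_j(Q_j-1)<\Delta_j$, and the profile is hierarchical.

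The shortest gap has length $2$, and the total length is less than
\[
(m+1)\prod_{n=1}^{m-1}\big(1+2^{\nu(n)+1}\big).
\]
A factor in this product equals $3$ for odd $n$, and is at most $\frac56\cdot3\cdot2^{\nu(n)}$ for even $n$. There are $t=\lfloor(m-1)/2\rfloor$ even values, and $\sum_{n=1}^{m-1}\nu(n)\le m-1$. So the product is at most $(5/6)^t\,6^{m-1}$. Also $m+1\le2t+3\le10(6/5)^t$. The total length is therefore less than $10\cdot6^{m-1}$. After rescaling to $a_m=1$, every gap exceeds $6^{-m}$.

Any division into $m$ classes puts two different levels in one class, so $e_m\ge6^{-m}$. Part (a) supplies the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Put $n=N-2$, $\xi=n/(n+1)$ and $S^*=n+\xi$. Use Equation~\ref{eq:cost} with $\phi(v)=(v-\xi)/2$. The cost is strictly concave and $h'=1/2$. A stable equilibrium has at most one interior individual, since otherwise $z=(1,-1,0,\dots,0)$ violates \eqref{eq:stab}.

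If $D\ge0$, someone has $v_i>0$, so \eqref{eq:sign} gives $D\le(1-\xi)/2$. If $D\le0$, someone has $v_i<1$, so $D\ge-\xi/2$. In both cases $n<S<n+1$. There are therefore $n$ individuals at $1$, one at $0$, and one interior individual at $\xi+D$. Its condition $\phi(\xi+D)=D$ gives $D=0$.

Divide this profile into at most two classes. If anyone shares a class with the individual at $0$, the surplus is at least $\xi$. Otherwise it is $n(1-\xi)=\xi$. Hence $e_2=\xi=1-1/(N-1)$.
\end{proof}

\section{Supplementary Information - Proofs for Cooperative and Large Groups}

\begin{proof}[Proof of Theorem~\ref{thm:coop}]
Let $\mathbf x$ be the given profile, with total $S^*$, and use the cost in Equation~\ref{eq:poly}. Then
\[
\bar f(\mathbf v)=\big[b(S)-b'(S^*)S\big]-\frac\eta N\sum_i g(v_i)+\eta\,g(0).
\]
The bracket is maximised only at $S=S^*$. The sum is non-negative, and vanishes exactly when every $v_i$ is an entry of $\mathbf x$. The profile $\mathbf x$ meets both conditions, so every optimum does. If an optimum uses $x_j$ exactly $n_j$ times, then $\sum_j(n_j-1)x_j=0$. Independence gives $n_j=1$ for all $j$.

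For the last assertion, the profiles in $(0,1)^N$ whose entries are pairwise more than $1/N$ apart form a non-empty open set. It contains a profile with rationally independent entries. In that profile a class of size $n$ has surplus at least $n(n-1)/(2N)$. Summing over at most $m$ classes and using $\sum_C|C|^2\ge N^2/m$ gives $e_m\ge\frac12(N/m-1)$.
\end{proof}

The same example shows why Theorem~\ref{thm:upper} concerns only some stable equilibrium. In the selfish game with cost $c/N$, a unilateral move changes the mover's fitness by exactly the change in the function $\bar f$ above, and the Jacobian is the Hessian of $\bar f$. So $\mathbf x$ is a stable equilibrium of that game, with $e_2\ge N/4-1/2$.

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Suppose $\mu$ can be forced on selfish groups. For each $N$ choose the equilibrium $\mathbf v$ of Theorem~\ref{thm:upper}. There is a profile $\mathbf p$ with at most two levels and $\frac1N\sum_i|v_i-p_i|\le1/N$, so the distributions of these profiles also converge to $\mu$. The distributions on $[0,1]$ supported on at most two points form a weakly compact set. Hence $\mu$ belongs to it.

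Conversely, any such $\mu$ is a limit of the distributions of profiles with exactly two levels. These profiles are hierarchical, so Theorem~\ref{thm:lower}(a) forces $\mu$.

Finally, every distribution on $[0,1]$ is a limit of the distributions of profiles of size $N$. Moving each entry by at most $1/N$, we may take the entries to be rationally independent and in $(0,1)$. Theorem~\ref{thm:coop} then forces that distribution on cooperative groups.
\end{proof}

\end{document}
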